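# The Optimal Noise Dimension of Diffusion Approximations for Linear Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear temporal difference (TD) learning under Markovian noise can be modeled by a stochastic differential equation (SDE) with affine coefficients. For $d$ features and a chain with $n$ states and out-degree $\kappa$, Forzo et al. (2026) build such a model from at most $\min\{d(d+1),2n\kappa\}$ Brownian motions. We determine how far this number can be reduced. If the noise variance must be correct to relative error $\varepsilon$, in every direction and at every parameter, the worst-case number is $\Theta(\min\{d^2,\,n\kappa,\,d/\varepsilon^2\})$. Thus the exact construction has optimal order, while any fixed tolerance makes the dimension linear in $d$. The same arguments show that the optimal Kraus rank for approximating a $d$-dimensional quantum channel is $\Theta(\min\{d^2,d/\varepsilon^2\})$, which answers a question of Lancien and Winter.

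## 1. Introduction and related work

TD(0) with linear features estimates a value function from one trajectory of a Markov chain. For a small stepsize $\alpha$, its iterates follow the ODE $\dot\theta=b-A\theta$ (Tsitsiklis and Van Roy, 1997). To describe the fluctuations as well, Forzo et al. (2026) propose the SDE

$$
d\Theta_t=(b-A\Theta_t)\,dt+\sqrt\alpha\,B(\Theta_t)\,dW_t,\qquad B(\theta)B(\theta)^\top=\Gamma(\theta), \tag{1}
$$

where $\Gamma(\theta)$ is the long-run covariance of the update. One of their technical contributions is an *affine* choice of $B$, which makes (1) a linear equation. It uses a Brownian motion of dimension $q\le\min\{d(d+1),2n\kappa\}$, so the model can have order $d^4$ coefficients. We ask how much of this is needed.

The exact question belongs to real algebraic geometry. A linear factor with $q$ columns writes the biquadratic form $v^\top\Gamma(\theta)v$ as a sum of $q$ squares. For general forms, the largest necessary number of squares is known to have order $d^2$ (Blekherman et al., 2026), and graphs without four-cycles give explicit lower bounds (Cui et al., 2026). These results concern exact identities and do not say which forms arise from TD.

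The closest work on the approximate question is in quantum information. Lancien and Winter (2017) approximate any $d$-dimensional channel using $O(d\log(d/\varepsilon)/\varepsilon^2)$ random combinations of its Kraus operators. Their error has both a relative and an additive part. They prove a lower bound of $d$, remove the logarithm for channels with well-mixed outputs, and leave its removal open in general. Zhang and Kileel (2023) sketch images of polynomial maps through a covering bound with a logarithm of the ambient dimension, and later refine this using norming sets (Zhang and Kileel, 2025).

**Contributions.** We find the worst-case noise dimension of TD, up to absolute constants, jointly in the number of features, the size of the transition graph and the accuracy. The upper bound has no logarithm, no additive error, and no dependence on mixing or conditioning. The matching examples can have out-degree two, or mixing time at most two. A second lower bound shows that the compressed SDE has the optimal number of parameters, even among models with no regularity in $\theta$. We also replace the bound $2n\kappa$ by $n\kappa$ and show that this constant is sharp.

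## 2. Assumptions and problem setting

**Assumptions.** We keep the hypotheses of Forzo et al. (2026). **(A1)** The state chain $(S_k)$ is irreducible and aperiodic on $n<\infty$ states. **(A2)** The rewards and the features $\phi(s)\in\mathbb R^d$ are bounded. **(A3)** All eigenvalues of $A$ have positive real part.

**Markov reward process.** Let $P$ be the transition matrix, $\mu$ its stationary law and $E=\{(s,s'):P(s,s')>0\}$. The largest out-degree is $\kappa$, so $|E|\le n\kappa$. Given the state path, the rewards are independent, and the law of $R_{k+1}$ depends only on $(S_k,S_{k+1})$. We write $Z_k=(S_k,S_{k+1},R_{k+1})$. An *instance* is such a process together with features satisfying (A1)–(A3).

**Temporal difference learning.** For a discount $\gamma\in[0,1)$, the recursion is $\theta_{k+1}=\theta_k+\alpha H(\theta_k,Z_k)$, where

$$
H(\theta,Z_k)=\bigl(R_{k+1}+\gamma\phi(S_{k+1})^\top\theta-\phi(S_k)^\top\theta\bigr)\phi(S_k).
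$$

For the stationary chain, define

$$
b-A\theta=\mathbb E H(\theta,Z_0),\qquad 
\Gamma(\theta)=\lim_{K\to\infty}\frac1K\operatorname{Cov}\Bigl(\sum_{k<K}H(\theta,Z_k)\Bigr),
$$

and $\theta^\star=A^{-1}b$. Since $\theta^\top A\theta\ge(1-\gamma)\mathbb E_\mu(\phi^\top\theta)^2$, (A3) holds exactly when the features span $\mathbb R^d$. In particular, $d\le n$.

**Noise dimension.** For $\varepsilon\in[0,1)$, an affine map $B:\mathbb R^d\to\mathbb R^{d\times q}$ is an *$\varepsilon$-factor* if

$$
(1-\varepsilon)\Gamma(\theta)\preceq B(\theta)B(\theta)^\top\preceq(1+\varepsilon)\Gamma(\theta)\qquad\text{for all }\theta\in\mathbb R^d. \tag{2}
$$

Let $q_\varepsilon$ be the least possible $q$. Theorem 3.7 shows that (2) is equivalent to predicting the leading-order variances of TD with relative error $\varepsilon$. Throughout, $c$, $C$ and $\varepsilon_0$ are positive absolute constants, and $d/\varepsilon^2=\infty$ when $\varepsilon=0$.

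## 3. From an exact factor to an optimal one

This section determines the largest possible value of $q_\varepsilon$. All proofs are in the appendix.

**Main challenges.** First, $\Gamma(\theta)$ can be singular, with a kernel that moves with $\theta$. A net of parameters and directions therefore does not control relative error. Second, a form has many representations as a sum of squares, and a lower bound must exclude every short representation of every nearby form. Third, the hard forms must come from a Markov chain with few edges.

**Approach.** For the upper bound, we mix the columns of an exact factor with a Gaussian matrix and control the error by counting sign patterns. For the lower bound, we use a form whose zeros confine every approximate factor to a known subspace. A second-moment computation on that subspace turns missing rank into relative error. We then encode the form in a chain.

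| Work | Error | Upper bound | Lower bound |
|---|---|---|---|
| Forzo et al. (2026), TD | none | $\min\{d(d+1),2n\kappa\}$ | none |
| Blekherman et al. (2026), general forms | none | $(1/\sqrt2+o(1))d^2$ | $(1-1/\sqrt2+o(1))d^2$ |
| Lancien and Winter (2017), channels | trace norm | $O(d\log(d/\varepsilon)/\varepsilon^2)$ | order $d$ |
| This work, TD | relative | $O(\min\{d^2,n\kappa,d/\varepsilon^2\})$ | matching |
| This work, channels | trace norm | $O(\min\{d^2,d/\varepsilon^2\})$ | matching |

*Table 1. Worst-case numbers of Brownian motions, squares or Kraus operators.*

**Exact factors.** Reward noise costs at most $d$ columns in total, however its law varies across edges.

**Proposition 3.1 (Sharp sparsity bound).** *Every instance has $q_0\le|E|-n+d\le n\kappa$. With deterministic rewards, $q_0\le|E|-n$. Conversely, let $\gamma\in(0,1)$, let $p$ be a prime power, and let $n=p^2+p+1$ and $2\le\kappa\le p+1$. Then some instance with tabular features and zero rewards has $q_0=n(\kappa-1)$.*

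**Compression.** A small tolerance allows a much larger reduction.

**Proposition 3.2 (Gaussian compression).** *Let $B$ be an exact affine factor with $Q$ columns, and let $G\in\mathbb R^{q\times Q}$ have independent $\mathcal N(0,1/q)$ entries. If $\varepsilon,\delta\in(0,1)$ and $q\ge C\varepsilon^{-2}(d+\log(2/\delta))$, then $B(\theta)G^\top$ is an $\varepsilon$-factor with probability at least $1-\delta$.*

**Forms that resist compression.** The next form is a sum of $mr$ squares. Removing a constant fraction of them costs relative error of order $r^{-1/2}$, even if all remaining squares are chosen afresh.

**Proposition 3.3 (Rigidity).** *Let $U_1,\dots,U_m\in\mathbb R^{m\times r}$ have orthonormal columns, with $\|U_i^\top U_j\|_{\rm op}\le\rho<1$ for $i\ne j$. Put*

$$
f(x,y)=\sum_{j=1}^m y_j^2\,\|U_j^\top x\|^2,\qquad x,y\in\mathbb R^m. \tag{3}
$$

*If $g$ is a sum of $q$ squares of bilinear forms and $|g-f|\le\varepsilon f$ everywhere, then*

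$$
q\ge mr\Bigl(1-\frac{(r+2)\varepsilon^2}{1-\rho^2}\Bigr).
$$

**Realization by TD.** Let $m=\lfloor d/2\rfloor$. For $x,y\in\mathbb R^m$, write $v_x=(x,0,0)$ and $\theta_y=(0,y,0)$ in $\mathbb R^m\times\mathbb R^m\times\mathbb R^{d-2m}$.

**Proposition 3.4 (Every sum of squares is TD noise).** *Let $M_1,\dots,M_L$ be nonzero $m\times m$ matrices whose ranks sum to $r_{\rm tot}$. For every $\gamma\in[0,1)$ there are $\beta>0$ and an instance with zero rewards and $\|\phi\|\le1$ such that*

$$
v_x^\top\Gamma(\theta_y)v_x=\beta\sum_{\ell=1}^L(x^\top M_\ell y)^2\qquad\text{for all }x,y. \tag{4}
$$

*It can be chosen with $\kappa=2$ and $n\le4r_{\rm tot}+d$. If every $M_\ell$ has rank one, it can instead be chosen with $|E|=4L+2d+1$ and state mixing time $t_{\rm mix}(1/4)\le2$.*

**The optimal model.** These four propositions give the main result.

**Theorem 3.5 (Optimal noise dimension).** *Let $\gamma,\varepsilon\in[0,1)$. Every instance satisfies*

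$$
q_\varepsilon\le\min\{d(d+1),\ |E|-n+d,\ Cd/\varepsilon^2\}.
$$

*Conversely, for all $d\ge2$ and $N\ge6d$, there is an instance with zero rewards, $\kappa=2$ and $n\kappa\le N$ such that*

$$
q_\varepsilon\ge c\min\{d^2,\ N,\ d/\varepsilon^2\}. \tag{5}
$$

*There is also an instance satisfying (5) with zero rewards, $|E|\le N$ and $t_{\rm mix}(1/4)\le2$.*

One could try to do better by giving up affine factors, or by weakening (2). Define a *model class* to be a family of matrix fields $\widehat\Gamma_{\omega,u}(\theta)$ indexed by $\omega\in\{0,1\}^{p_0}$ and $u\in\mathbb R^{p_1}$. For fixed $\omega$ and $\theta$, the entries must be polynomials of degree at most two in $u$. The dependence on $\omega$ and $\theta$ is arbitrary. The *size* of the class is $p_0+p_1$.

Any data structure with $p_0$ bits is a model class. So is the set of fields $BB^\top$ with $B$ affine and $q$ columns, which has size $qd(d+1)$. We measure error in the trace norm:

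$$
\|\widehat\Gamma(\theta)-\Gamma(\theta)\|_1\le\varepsilon\operatorname{tr}\Gamma(\theta)\qquad\text{for all }\theta. \tag{6}
$$

Testing (2) on an eigenbasis of the error shows that (2) implies (6).

**Theorem 3.6 (Optimal model size).** *Let $d\ge8$, $\gamma\in[0,1)$ and $0<\varepsilon\le\varepsilon_0$. Consider model classes that contain a field satisfying (6) for each instance with $d$ features. Their least size is $\Theta(\min\{d^4,d^3/\varepsilon^2\})$, and affine factors attain this order. The lower bound already holds for a finite set of instances.*

### 3.1. Consequences: dynamics, regularity and quantum channels

Let $\bar\theta_t$ solve the ODE from $\theta_0$. For a continuous matrix field $F$, put

$$
\Sigma_t[F]=\int_0^te^{-A(t-s)}F(\bar\theta_s)e^{-A^\top(t-s)}\,ds .
$$

As $\alpha\to0$, the fluctuation $\alpha^{-1/2}(\theta_{\lfloor t/\alpha\rfloor}-\bar\theta_t)$ converges in law to $\mathcal N(0,\Sigma_t[\Gamma])$ (Benveniste et al., 1990). An SDE with Lipschitz coefficient $\sqrt\alpha\,\sigma$ predicts the covariance $\Sigma_t[\sigma\sigma^\top]$ instead. This motivates calling a continuous $\sigma:\mathbb R^d\to\mathbb R^{d\times q}$ *$\varepsilon$-faithful* if

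$$
(1-\varepsilon)\Sigma_t[\Gamma]\preceq\Sigma_t[\sigma\sigma^\top]\preceq(1+\varepsilon)\Sigma_t[\Gamma]\qquad\text{for all }\theta_0\text{ and }t\ge0 .
$$

**Theorem 3.7 (Dynamics and regularity).**

1. *A continuous $\sigma$ is $\varepsilon$-faithful if and only if it satisfies (2).*
2. *Let $\widetilde\Theta$ solve the SDE in (1) with an $\varepsilon$-factor in place of $B$. Let $\Theta^\pm$ solve (1) with $\alpha$ replaced by $(1\pm\varepsilon)\alpha$, all from the same point. For every $t\ge0$ and every convex $\varphi$ of polynomial growth,*
$$
\mathbb E\varphi(\Theta_t^-)\le\mathbb E\varphi(\widetilde\Theta_t)\le\mathbb E\varphi(\Theta_t^+).
$$
3. *On the instances of Theorem 3.5, the lower bound (5) holds for the number of columns of every $\varepsilon$-faithful $\sigma$ that is differentiable at $\theta^\star$.*
4. *On every instance, the $d\times d$ root $\Gamma(\theta)^{1/2}$ is globally Lipschitz.*

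By part 2, compression changes the predicted mean-square error no more than a relative change of $\varepsilon$ in $\alpha$ does, at any time. Parts 3 and 4 locate the cost of regularity. Forzo et al. (2026) motivate their factor by a possible failure of Lipschitz continuity of the principal root. That failure does not occur. However, one derivative at one point can raise the noise dimension from $d$ to order $d^2$.

The columns of a linear factor play the role of Kraus operators. Recall that a completely positive map has the form $\mathcal N(\varrho)=\sum_{\ell\le q}K_\ell\varrho K_\ell^*$. The least such $q$ is its Kraus rank, and the map is a channel if $\sum_\ell K_\ell^*K_\ell=I$.

**Corollary 3.8 (Optimal compression of channels).** *Let $\varepsilon\in(0,1)$, and let $\mathcal N$ be completely positive, with input and output dimensions at most $d$. There is a completely positive $\widetilde{\mathcal N}$ of Kraus rank at most $Cd/\varepsilon^2$ such that*

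$$
(1-\varepsilon)\mathcal N(\varrho)\preceq\widetilde{\mathcal N}(\varrho)\preceq(1+\varepsilon)\mathcal N(\varrho)\qquad\text{for all }\varrho\succeq0 .
$$

*For $d\ge4$ and $\varepsilon\le\varepsilon_0$, the worst-case Kraus rank needed to approximate a channel on $\mathbb C^d$ by another channel, within $\varepsilon$ in trace norm on every input state, is $\Theta(\min\{d^2,d/\varepsilon^2\})$.*

## 4. Scope and conclusion

The affine factor of Forzo et al. (2026) has optimal worst-case order among exact factors, and its sparsity constant improves from two to one. At relative accuracy $\varepsilon$, order $d/\varepsilon^2$ Brownian motions always suffice. In the worst case this many are necessary, until the exact factor becomes the smaller one.

**Limitations and extensions.** We do not determine the constant in front of $d/\varepsilon^2$. The worst case is taken under a budget on the product $n\kappa$, and may be smaller for particular pairs $(n,\kappa)$. The lower bounds concern the whole covariance field, which governs transient fluctuations. The leading stationary error floor involves only $\Gamma(\theta^\star)$, for which $d$ columns suffice. Lemma D.1 also compresses polynomial diffusion coefficients of higher degree.

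## Impact Statement

This is a mathematical study of the size of models for a learning algorithm. It uses no data, and we foresee no direct societal risk.

## A. Notation and appendix roadmap

| Symbol | Meaning |
|---|---|
| $\Gamma(\theta)$ | long-run covariance of the TD update |
| $q_\varepsilon$ | least number of columns of an $\varepsilon$-factor |
| $\lVert\cdot\rVert_{\rm op},\ \lVert\cdot\rVert_F,\ \lVert\cdot\rVert_1$ | operator, Frobenius and trace norms |
| $e_i$ | standard basis vector |
| $w(T)$ | Gaussian width $\mathbb E\sup_{t\in T}\langle g,t\rangle$, with $g\sim\mathcal N(0,I)$ |

Appendix B lists the standard estimates we use. Appendices C and D prove Propositions 3.1 and 3.2. Appendix E proves Propositions 3.3 and 3.4 and Theorem 3.5. Appendix F proves Theorem 3.6, and Appendix G proves the consequences.

## B. Preliminaries

**(F1) Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). A list of $J\ge p$ real polynomials of degree at most $D$ in $p\ge1$ variables takes at most $(8eDJ/p)^p$ sign vectors in $\{-1,0,1\}^J$.

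**(F2) Packing** (Haussler, 1995). Consider a class of measurable sets of VC dimension at most $V$ in a probability space. For $\eta\in(0,1]$, a subfamily whose pairwise symmetric differences have measure greater than $\eta$ has at most $e(V+1)(2e/\eta)^V$ members.

**(F3) Dudley's integral** (Vershynin, 2018, Chapter 8). If a subset $T$ of the unit sphere has Euclidean covering numbers $N_T(\eta)$, then $w(T)\le C\int_0^2\sqrt{\log N_T(\eta)}\,d\eta$.

**(F4) Gordon's theorem** (Gordon, 1988). Let $T$ be a subset of the unit sphere, and let $G$ have $q$ rows and independent $\mathcal N(0,1/q)$ entries. With probability at least $1-2e^{-s^2/2}$,
$$
\sup_{t\in T}\bigl|\|Gt\|-1\bigr|\le(w(T)+1+s)/\sqrt q .
$$

**(F5) Nets and random matrices** (see Vershynin, 2018, Chapters 3–5). The unit sphere of $\mathbb R^r$ has a $1/4$-net of size at most $9^r$, and $\|M\|_{\rm op}\le2\max|a^\top Ma'|$ over pairs of net points. A coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $s$ in absolute value with probability at most $2e^{-ms^2/2}$. For an absolute constant $C_0$, a uniform $h\times h$ sign matrix has norm greater than $C_0\sqrt h$ with probability at most $2e^{-4h}$.

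## C. Exact factors and the transition graph

*Proof of Proposition 3.1.*

*Step 1: edge functions.* For $F\in\mathbb R^E$, let $\mathcal V(F)$ be the long-run variance of $F(S_k,S_{k+1})$. This is a positive semidefinite quadratic form in $F$. Put $\bar F(s)=\sum_{s'}P(s,s')F(s,s')$ and $a=\mathbb E_\mu\bar F$, and solve the Poisson equation $u-Pu=\bar F-a$. The variables
$$
F(S_k,S_{k+1})-a+u(S_{k+1})-u(S_k)
$$
are martingale differences, and the $u$ terms telescope. Their common variance is therefore $\mathcal V(F)$.

It follows that the kernel of $\mathcal V$ consists of the functions $a+u(s)-u(s')$. Such a function vanishes on $E$ only if $a=0$, by taking its mean, and $u$ is constant, by irreducibility. The kernel thus has dimension $n$. Hence $\mathcal V(F)=\|\mathcal LF\|^2$ for a surjective linear map $\mathcal L:\mathbb R^E\to\mathbb R^{|E|-n}$.

*Step 2: upper bound.* Write $H(\theta,Z_k)=\bar H(\theta,S_k,S_{k+1})+\xi_k\phi(S_k)$, where $\xi_k$ is the reward minus its conditional mean. Given the state path, the $\xi_k$ are independent and centered. Therefore
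$$
v^\top\Gamma(\theta)v=\|\mathcal L(v^\top\bar H(\theta,\cdot))\|^2+v^\top\mathbb E[\xi_0^2\phi(S_0)\phi(S_0)^\top]v .
$$
The vector inside the norm is linear in $v$ and affine in $\theta$, so it supplies $|E|-n$ affine columns. The last term needs at most $d$ constant columns, and none if rewards are deterministic.

*Step 3: the example.* By Singer (1938), $\mathbb Z_n$ contains $p+1$ elements such that each nonzero residue is a difference of two of them in exactly one way. After a translation, this set contains $0$ and $1$. Take a subset $\mathcal D$ of size $\kappa$ containing both. Let the chain add a uniform element of $\mathcal D$ at each step, with zero rewards and $\phi(s)=e_s$. Then (A1)–(A3) hold, $|E|=n\kappa$, and $E$ contains all loops.

Let $z=(v_s\theta_{s'})_{(s,s')\in E}$. The edge function $v^\top H$ equals $\mathcal Tz$, where $(\mathcal Tz)_{ss'}=\gamma z_{ss'}-z_{ss}$. Since $\gamma\notin\{0,1\}$, the map $\mathcal T$ is invertible. Thus $v^\top\Gamma(\theta)v=\|\mathcal L\mathcal Tz\|^2$, and $\mathcal L\mathcal T$ has rank $|E|-n$.

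*Step 4: lower bound.* We use the four-cycle argument of Cui et al. (2026). An exact factor $B$ is linear because $\Gamma(0)=0$. For $(s,s')\notin E$, the choice $v=e_s$, $\theta=e_{s'}$ gives $z=0$, so $B(e_{s'})^\top e_s=0$. Hence $B(\theta)^\top v=Mz$ for a matrix $M$ with $q$ rows.

Distinct unordered pairs of edges give distinct monomials $z_ez_{e'}$. Otherwise two states $s\ne t$ would have two common successors $s'\ne t'$, and
$$
s'-t'=(s'-s)-(t'-s)=(s'-t)-(t'-t)
$$
would be a difference in $\mathcal D$ in two ways. Comparing coefficients now gives $M^\top M=(\mathcal L\mathcal T)^\top\mathcal L\mathcal T$. Therefore $q\ge|E|-n$. ∎

## D. Compression without a logarithm

The combination of (F1) and (F2) is standard in learning theory. We apply it to halfspaces under the Gaussian measure, where it yields a Euclidean covering bound independent of the ambient dimension.

**Lemma D.1 (Polynomial images).** *Let $F:\mathbb R^p\to\mathbb R^Q$ be polynomial of degree at most $D$, with $D\ge1$. Let $G,\varepsilon,\delta$ be as in Proposition 3.2. If $q\ge C\varepsilon^{-2}(p\log(2D)+\log(2/\delta))$, then with probability at least $1-\delta$,*
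$$
\bigl|\|GF(u)\|^2-\|F(u)\|^2\bigr|\le\varepsilon\|F(u)\|^2\qquad\text{for all }u\in\mathbb R^p .
$$

*Proof.* We may assume $F\not\equiv0$. Let $T=\{F(u)/\|F(u)\|:F(u)\ne0\}$. For $t\in T$, put $\mathcal H_t=\{g\in\mathbb R^Q:\langle g,t\rangle>0\}$.

Suppose these halfspaces shatter $g_1,\dots,g_J$, with $J\ge p$. The polynomials $u\mapsto\langle g_i,F(u)\rangle$ then take at least $2^J$ sign vectors. By (F1), $2^{J/p}\le8eD\,J/p$. The VC dimension is therefore at most $V=\lceil Cp\log(2D)\rceil$.

By rotation invariance, the standard Gaussian measure of $\mathcal H_t\triangle\mathcal H_{t'}$ is $\angle(t,t')/\pi$, which is at least $\|t-t'\|/\pi$. Applying (F2) to a maximal separated subset of $T$ gives
$$
N_T(\eta)\le e(V+1)(2e\pi/\eta)^V,\qquad0<\eta\le2 .
$$
By (F3), $w(T)\le C\sqrt V$. Now (F4), with $s=\sqrt{2\log(2/\delta)}$, gives $|\|Gt\|-1|\le\varepsilon/3$ on $T$. This implies $|\|Gt\|^2-1|\le\varepsilon$. ∎

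*Proof of Proposition 3.2.* Apply Lemma D.1 to $F(v,\theta)=B(\theta)^\top v$, with $p=2d$ and $D=2$. We have $\|F\|^2=v^\top\Gamma(\theta)v$ and $\|GF\|^2=v^\top B(\theta)G^\top GB(\theta)^\top v$, so the conclusion is (2). ∎

## E. Proof of the lower bound on noise dimension

The use of zeros to restrict a Gram matrix comes from the exact theory of sums of squares (see Blekherman et al., 2026, Section 3). Steps 2 and 3 below make that argument quantitative.

*Proof of Proposition 3.3.*

*Step 1: missing rank.* Write $g(x,y)=\|\sum_jy_jC_jx\|^2$ with $C_j\in\mathbb R^{q\times m}$. If $U_j^\top x=0$, then $f(x,e_j)=0$, and so $C_jx=0$. Hence $C_j=D_jU_j^\top$ for some $D_j\in\mathbb R^{q\times r}$.

Let $D=[D_1,\dots,D_m]$ and $\Delta=D^\top D-I_{mr}$, with $r\times r$ blocks $\Delta_{ij}$. The matrix $\Delta$ acts as $-I$ on $\ker D$. Therefore
$$
\|\Delta\|_F^2\ge mr-q. \tag{7}
$$

*Step 2: a pointwise bound.* We have $f=y^\top\Lambda(x)y$ and $g-f=y^\top h(x)y$, where
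$$
\Lambda(x)=\operatorname{diag}\bigl(\|U_j^\top x\|^2\bigr),\qquad h_{ij}(x)=x^\top U_i\Delta_{ij}U_j^\top x .
$$
The matrix $h$ is symmetric. By hypothesis, $\varepsilon\Lambda-h$ and $\varepsilon\Lambda+h$ are positive semidefinite. The trace of their product is nonnegative, so
$$
\|h(x)\|_F^2\le\varepsilon^2\|\Lambda(x)\|_F^2. \tag{8}
$$

*Step 3: averaging.* Let $x\sim\mathcal N(0,I_m)$. Each $\|U_j^\top x\|^2$ has the $\chi^2_r$ law, so $\mathbb E\|\Lambda\|_F^2=mr(r+2)$. For any real square matrix $M$, Wick's formula gives
$$
\mathbb E(x^\top Mx)^2=(\operatorname{tr}M)^2+\|M\|_F^2+\operatorname{tr}(M^2).
$$
Take $M=U_i\Delta_{ij}U_j^\top$, so that $\|M\|_F=\|\Delta_{ij}\|_F$. If $i=j$, then $M$ is symmetric and $\operatorname{tr}(M^2)\ge0$. If $i\ne j$, then
$$
|\operatorname{tr}(M^2)|=\bigl|\operatorname{tr}\bigl((\Delta_{ij}U_j^\top U_i)^2\bigr)\bigr|\le\|\Delta_{ij}U_j^\top U_i\|_F^2\le\rho^2\|\Delta_{ij}\|_F^2 .
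$$
Summing over $i,j$ gives $\mathbb E\|h\|_F^2\ge(1-\rho^2)\|\Delta\|_F^2$. Together with (7) and (8), this yields
$$
(1-\rho^2)(mr-q)\le\varepsilon^2mr(r+2). \qquad∎
$$

*Proof of Proposition 3.4.* With zero rewards, the left side of (4) is the long-run variance of the edge function
$$
F(s,s')=-\bigl(v_x^\top\phi(s)\bigr)\bigl(\phi(s)-\gamma\phi(s')\bigr)^\top\theta_y .
$$
Write $M_\ell=\sum_{i\le r_\ell}a_{\ell i}a_{\ell i}'^\top$, where $r_\ell=\operatorname{rank}M_\ell$. For $\zeta=\pm1$, put $\psi^\zeta_{\ell i}=(a_{\ell i},\zeta a'_{\ell i},0)\in\mathbb R^d$.

*The ring.* Take states $o_0,\dots,o_L$ with zero features, and set $o_{L+1}=o_0$.

- At $o_0$, the chain stays with probability $1/2$. Otherwise it passes through $d$ states with features $e_d,e_{d-1},\dots,e_1$ and arrives at $o_1$.
- At $o_\ell$, for $1\le\ell\le L$, a fair sign $\zeta$ selects one of two disjoint deterministic paths to $o_{\ell+1}$. The features of its interior states are $\psi^\zeta_{\ell1},0,\psi^\zeta_{\ell2},0,\dots,\psi^\zeta_{\ell r_\ell}$.

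The chain is irreducible and has a loop, and the features span $\mathbb R^d$. So (A1)–(A3) hold. Also $\kappa=2$ and $n=1+d+\sum_\ell(4r_\ell-1)\le4r_{\rm tot}+d$.

The function $F$ vanishes on edges leaving a state with zero feature. It also vanishes along the coordinate path: if $v_x^\top e_i\ne0$, then $i\le m$, and both $e_i$ and the next feature are orthogonal to $\theta_y$. Along the path with sign $\zeta$ from $o_\ell$, the values of $F$ sum to $-\zeta\,x^\top M_\ell y$.

Hence $\sum_{k<K}F(S_k,S_{k+1})$ differs by a bounded amount from the martingale
$$
-\sum_{k<K}\sum_{\ell=1}^L\mathbf 1\{S_k=o_\ell\}\,\zeta_k\,x^\top M_\ell y ,
$$
where $\zeta_k$ is the sign drawn at time $k$. Each of $o_1,\dots,o_L$ is visited once per tour, so they have equal stationary mass. This proves (4) with $\beta=\mu(o_1)$.

*The star.* Suppose all $r_\ell=1$. Take a hub with zero feature and $2L+d$ leaves, with features $\psi^{\pm1}_{\ell1}$ and $e_1,\dots,e_d$. The hub stays with probability $1/2$ and otherwise moves to a uniform leaf. Every leaf returns to the hub. Then (A1)–(A3) hold and $|E|=4L+2d+1$.

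The hub indicator is a two-state chain with stationary hub mass $2/3$ and second eigenvalue $-1/2$. After the first step, the leaves are equally likely. The distance to stationarity after two steps is therefore at most $1/6$.

Here $F(S_k,S_{k+1})$ equals $-\zeta\,x^\top M_\ell y$ when $S_k$ is the leaf with feature $\psi^\zeta_{\ell1}$, and is zero otherwise. These values are martingale differences, which gives (4).

In both constructions, multiplying all features by $t$ multiplies $\Gamma$ by $t^4$. We can thus arrange $\|\phi\|\le1$. ∎

*Proof of Theorem 3.5.* The bound $d(d+1)$ is due to Forzo et al. (2026, Proposition 3.2). It follows by factoring the long-run covariance of the $d(d+1)$ coefficients of the affine map $H(\cdot,Z_k)$. The other upper bounds are Propositions 3.1 and 3.2.

For the lower bound, put $m=\lfloor d/2\rfloor$ and
$$
r=\Bigl\lfloor\min\Bigl\{\frac m{200},\ \frac N{6d},\ \frac1{8\varepsilon^2}\Bigr\}\Bigr\rfloor .
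$$

Suppose first that $r\ge10$, so $m\ge2000$. Draw $U_1,\dots,U_m$ as independent uniform orthonormal $r$-frames in $\mathbb R^m$. For unit vectors $a,a'$ and $i\ne j$, the variable $a^\top U_i^\top U_ja'$ is distributed as a coordinate of a uniform unit vector. By (F5), the probability that some $\|U_i^\top U_j\|_{\rm op}$ exceeds $1/2$ is at most
$$
m^2\,81^r e^{-m/32}\le m^2e^{-0.009m}<1 .
$$
Fix frames for which Proposition 3.3 applies with $\rho=1/2$.

The form (3) is a sum of $mr$ squares of rank-one bilinear forms. Realize it by Proposition 3.4. The ring has $n\kappa\le8mr+2d\le6dr\le N$. The star has $|E|=4mr+2d+1\le6dr\le N$.

On either instance $\Gamma(0)=0$, so any $\varepsilon$-factor $B$ is linear. Thus $g(x,y)=\|B(\theta_y)^\top v_x\|^2/\beta$ is a sum of $q$ squares of bilinear forms, and $|g-f|\le\varepsilon f$. Since $(r+2)\varepsilon^2/(1-\rho^2)\le4r\varepsilon^2\le1/2$, Proposition 3.3 gives $q\ge mr/2$. This is (5).

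If $r<10$, then $\min\{d^2,N,d/\varepsilon^2\}\le Cd$. Realize $f=\sum_{j\le m}x_j^2y_j^2$ instead, which fits the budget $6d$ in both constructions. At $y=(1,\dots,1)$, the form $g(\cdot,y)\ge(1-\varepsilon)f(\cdot,y)$ is positive definite. Hence $q\ge m$, and (5) holds again. ∎

## F. Proof of the lower bound on model size

We hide independent signs in a covariance field and show that an accurate model determines most of their information. Counting with (F1) follows Alon et al. (1985). Larsen and Nelson (2017) used an encoding argument to obtain the factor $\varepsilon^{-2}$ for embeddings of finite sets.

**Lemma F.1 (A hard family).** *There is an absolute $\varepsilon_1>0$ such that the following holds for $m\ge4$ and $0<\varepsilon\le\varepsilon_1$. There are a finite set $\mathcal Y\subset\mathbb R^m\setminus\{0\}$ and finitely many fields*
$$
\Gamma_X(y)=\sum_\ell M_{X,\ell}\,yy^\top M_{X,\ell}^\top,\qquad\operatorname{tr}\Gamma_X(y)=m\|y\|^2,
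$$
*with real $m\times m$ matrices $M_{X,\ell}$, having this property. Any model class that approximates every $\Gamma_X$ on $\mathcal Y$, in the sense of (6), has size at least $c\,m^3\min\{m,\varepsilon^{-2}\}$.*

*Proof.* Fix an absolute $\eta\in(0,1/4]$ so small that
$$
\Bigl(\frac{16e}{3\eta}\Bigr)^{3\eta}\Bigl(\frac e\eta\Bigr)^{\eta}\le2^{1/4}. \tag{9}
$$
Put $\varepsilon_1=\eta/(6C_0)$, $h=\lfloor m/2\rfloor$ and $r=\min\{h,\lfloor(\varepsilon_1/\varepsilon)^2\rfloor\}\ge1$.

*Step 1: the family.* Choose $\lfloor h/r\rfloor$ disjoint groups of $r$ indices in $\{1,\dots,h\}$. Let $\mathcal G$ be the set of ordered pairs $(i,j)$ lying in a common group, including $i=j$. For $(i,j)\in\mathcal G$, choose $X_{ij}\in\{\pm1\}^{h\times h}$, and set the other blocks to zero. The resulting $h^2\times h^2$ matrix $X$ contains
$$
J=|\mathcal G|h^2\ge rh^3/2\ge4
$$
signs. It is block diagonal, with at most $h$ sign blocks of order $rh$. By (F5), the fraction of choices with $\|X\|_{\rm op}>C_0\sqrt{rh}$ is at most $2he^{-4h}\le1/2$. Call the remaining choices *admissible*. There are at least $2^{J-1}$ of them.

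For $x\in\mathbb R^m$, let $x'$ and $x''$ be its first and second groups of $h$ coordinates. With $\lambda=1/(C_0\sqrt{rh})$, define the symmetric matrix $\Gamma_X(y)$ by
$$
x^\top\Gamma_X(y)x=\|y\otimes x\|^2+2\lambda\,(y'\otimes x')^\top X(y''\otimes x'').
$$
The vectors $y'\otimes x'$ and $y''\otimes x''$ occupy disjoint coordinates of $y\otimes x$. For admissible $X$, we have $\lambda\|X\|_{\rm op}\le1$, so the right side is a positive semidefinite quadratic form in $y\otimes x$. It is therefore a sum of squares $(x^\top M_{X,\ell}y)^2$. The second term affects only off-diagonal blocks of $\Gamma_X(y)$, so the trace is $m\|y\|^2$.

Let $\mathcal Y$ consist of the points $y^{ij}=e_i+e_{h+j}$ with $(i,j)\in\mathcal G$. The $(x',x'')$ block of $\Gamma_X(y^{ij})$ is $\lambda X_{ij}$.

*Step 2: recovering the signs.* Suppose $\widehat\Gamma$ approximates $\Gamma_X$ on $\mathcal Y$. Let $Y_{ij}$ be the $(x',x'')$ block of $\widehat\Gamma(y^{ij})/\lambda$. Passing to a block does not increase the trace norm, and $m\le3h$. Hence
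$$
\|X_{ij}-Y_{ij}\|_1\le2m\varepsilon/\lambda\le6C_0\varepsilon\sqrt r\,h^{3/2}\le\eta h^{3/2}.
$$
Split the singular values of this difference at $\sqrt h$. This gives
$$
X_{ij}-Y_{ij}=L_{ij}+R_{ij},\qquad\operatorname{rank}L_{ij}\le\eta h,\qquad\|R_{ij}\|_F^2\le\eta h^2 .
$$
Round each entry of $Y_{ij}+L_{ij}=X_{ij}-R_{ij}$ to $+1$ if it is positive and to $-1$ otherwise. The result can differ from $X_{ij}$ only where the entry of $R_{ij}$ has modulus at least one. Over all of $\mathcal G$, there are at most $\eta J$ such positions.

*Step 3: counting.* Suppose a model class has size $p_0+p_1\le\eta J$, and fix $\omega$. Write each $L_{ij}$ as a product of an $h\times\lfloor\eta h\rfloor$ matrix and a $\lfloor\eta h\rfloor\times h$ matrix. The $J$ entries of the matrices $Y_{ij}+L_{ij}$ are then polynomials of degree at most two in at most $3\eta J$ variables.

By (F1), and since $(16eJ/p)^p$ increases for $p\le J$, there are at most $(16e/(3\eta))^{3\eta J}$ rounded patterns. Each lies within Hamming distance $\eta J$ of at most $(e/\eta)^{\eta J}$ sign vectors. By (9), one value of $\omega$ therefore serves at most $2^{J/4}$ choices of $X$. The whole class serves at most
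$$
2^{p_0+J/4}\le2^{J/2}<2^{J-1}
$$
choices, and so it misses an admissible one. A successful class must have size greater than $\eta J\ge\eta rh^3/2$. ∎

*Proof of Theorem 3.6.* By Theorem 3.5, affine factors with $q\le C\min\{d^2,d/\varepsilon^2\}$ columns suffice for every instance. They form a class of size $qd(d+1)$.

For the lower bound, take $\varepsilon_0=\varepsilon_1/2$. Apply Lemma F.1 with $m=\lfloor d/2\rfloor$ and accuracy $2\varepsilon$. Realize each $\Gamma_X$ by Proposition 3.4, so that the upper-left $m\times m$ block of $\Gamma(\theta_y)$ is a positive multiple of $\Gamma_X(y)$.

Replace $\phi$ by $D_t\phi$, where $D_t=\operatorname{diag}(I_m,tI_{d-m})$ and $0<t\le1$. This preserves (A1)–(A3) and turns $\Gamma(\theta_y)$ into $t^2D_t\Gamma(\theta_y)D_t$. For small $t$, the upper-left block carries at least half of the trace at every $y\in\mathcal Y$. Finally, scale down the features of each instance so that this block equals $\beta\Gamma_X(y)$ with one common $\beta>0$.

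Suppose a model class satisfies (6) on these finitely many instances. The upper-left blocks of $\widehat\Gamma_{\omega,u}(\theta_y)/\beta$ form a model class of the same size. It approximates every $\Gamma_X$ on $\mathcal Y$ with accuracy $2\varepsilon$, so Lemma F.1 gives the claim. ∎

## G. Proof of the consequences

*Proof of Theorem 3.7.*

*Part 1.* Conjugation and integration preserve the semidefinite order, so (2) implies faithfulness. Conversely, $\Sigma_t[F]/t\to F(\theta_0)$ as $t\downarrow0$, and $\theta_0$ is arbitrary.

*Part 2.* We use the convexity argument of El Karoui et al. (1998). It suffices to compare two solutions $X,Y$ with the same initial point, the drift $b-A\theta$, and affine coefficients satisfying $\sigma_X\sigma_X^\top\preceq\sigma_Y\sigma_Y^\top$. Both have finite moments of all orders on bounded time intervals. By mollification and dominated convergence, we may assume that $\varphi$ is smooth and convex, with derivatives of polynomial growth.

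The solution $Y^\theta$ started at $\theta$ is an affine function of $\theta$. Therefore $u(s,\theta)=\mathbb E\varphi(Y^\theta_{t-s})$ is convex in $\theta$. It is also a classical solution of the backward Kolmogorov equation, with spatial derivatives of polynomial growth. This needs no ellipticity (Friedman, 1975, Chapter 5). Itô's formula for $u(s,X_s)$ gives
$$
\mathbb E\varphi(X_t)-\mathbb E\varphi(Y_t)=\frac12\,\mathbb E\int_0^t\operatorname{tr}\bigl[(\sigma_X\sigma_X^\top-\sigma_Y\sigma_Y^\top)(X_s)\,\nabla^2u(s,X_s)\bigr]ds\le0 .
$$

*Part 3.* These instances have zero rewards, so $\theta^\star=0$ and $\Gamma(s\theta)=s^2\Gamma(\theta)$. By part 1, $\sigma(0)=0$, and $\theta\mapsto\sigma(s\theta)/s$ satisfies (2) for every $s>0$. Letting $s\downarrow0$ shows that the derivative of $\sigma$ at zero is a linear $\varepsilon$-factor with the same number of columns. Theorem 3.5 applies to it.

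*Part 4.* The inequality of Araki and Yamagami (1981) states that
$$
\|(M^\top M)^{1/2}-(M'^\top M')^{1/2}\|_F\le\sqrt2\,\|M-M'\|_F .
$$
It extends to rectangular matrices by padding with zeros. Apply it to $M=B(\theta)^\top$ and $M'=B(\theta')^\top$, for an exact affine factor $B$. ∎

*Proof of Corollary 3.8.*

*Step 1: relative approximation.* Let $K_1,\dots,K_Q$ be Kraus operators of $\mathcal N$. Define $\widetilde{\mathcal N}$ by the operators $\widetilde K_i=\sum_\ell G_{i\ell}K_\ell$, with $G$ real Gaussian as in Lemma D.1. For complex vectors $x,y$, put $z=(x^*K_\ell y)_{\ell\le Q}$. Then
$$
x^*\mathcal N(yy^*)x=\|\operatorname{Re}z\|^2+\|\operatorname{Im}z\|^2,\qquad
x^*\widetilde{\mathcal N}(yy^*)x=\|G\operatorname{Re}z\|^2+\|G\operatorname{Im}z\|^2 .
$$
The map $(x,y)\mapsto\operatorname{Re}z$ is quadratic in at most $4d$ real variables. Its image also contains $\operatorname{Im}z$, as one sees by replacing $y$ with $-iy$. Lemma D.1 gives the claim for inputs $yy^*$, and linearity extends it to all $\varrho\succeq0$.

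*Step 2: trace preservation.* Let $\mathcal N$ be a channel on $\mathbb C^d$. Put $\mathcal N'=\widetilde{\mathcal N}/(1+\varepsilon)$, with Kraus operators $K_i'$, and let $\Delta=I-\sum_iK_i'^*K_i'$. For every state $\varrho$, we have $0\preceq\mathcal N(\varrho)-\mathcal N'(\varrho)\preceq2\varepsilon\mathcal N(\varrho)$. Hence
$$
\|\mathcal N(\varrho)-\mathcal N'(\varrho)\|_1=\operatorname{tr}(\Delta\varrho)\in[0,2\varepsilon].
$$
In particular, $\Delta\succeq0$. Adding the single Kraus operator $\Delta^{1/2}$ to $\mathcal N'$ gives a channel with error at most $4\varepsilon$. Replace $\varepsilon$ by $\varepsilon/4$. Since $\mathcal N$ itself has Kraus rank at most $d^2$, the upper bound follows.

*Step 3: lower bound.* Apply Lemma F.1 with $m=d$. The trace identity gives $\sum_\ell M_{X,\ell}^\top M_{X,\ell}=dI$. So the matrices $M_{X,\ell}/\sqrt d$ define a channel $\mathcal N_X$ on $\mathbb C^d$.

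Suppose each $\mathcal N_X$ is approximated within $\varepsilon$ by a map with $q$ Kraus operators $K_i$. For real $y$, the fields
$$
\widehat\Gamma(y)=d\,\operatorname{Re}\sum_{i\le q}K_iyy^\top K_i^*
$$
form a model class with $2qd^2$ real parameters. Taking entrywise real parts does not increase the trace norm, so this class approximates every $\Gamma_X$ in the sense of (6). Lemma F.1 gives $2qd^2\ge c\,d^3\min\{d,\varepsilon^{-2}\}$, which is the stated lower bound. ∎
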